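# Sequential inhibition: a threshold at one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov sequential spatial processes built from a symmetric, inhibitory pair interaction. Each point is territorial with a priori probability $p$, and only territorial points inhibit their successors. If $p\le 1/2$, then at every intensity the process can be simulated exactly in polynomial expected time, and its birth-and-death sampler has an inverse polynomial spectral gap. If moreover the range is finite and the intensity bounded, there is no phase transition. For every $p>1/2$, each of the three statements fails for a suitable hard core interaction (the first unless $\mathrm{NP}=\mathrm{RP}$).

## 1. From mutual to sequential inhibition

Two questions arise for any Markov model of a spatial pattern: whether it can be simulated in reasonable time, and whether its behaviour in a large window is insensitive to the boundary. We show that the order of the points can settle both, however dense the pattern and however strong the inhibition.

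### 1.1. Pairwise interaction processes

The classical inhibitory point process has density proportional to $\prod_{j<i}\varphi(x_i,x_j)$ with respect to a Poisson process, where $\varphi$ is symmetric with values in $[0,1]$. It can be sampled exactly by coupling from the past [8, 16]. At low intensity its infinite volume version is unique [13], and strong spatial mixing leads to fast exact samplers [2]. See [6] for a recent approach by spectral gaps.

A result that covers all such $\varphi$ has to restrict the intensity. The Widom–Rowlinson model has a phase transition [17], and hard core models on graphs are computationally intractable at high activity unless $\mathrm{NP}=\mathrm{RP}$ [19].

### 1.2. Markov sequential processes

Van Lieshout [10] extended the Markov property to random sequences of points, so that one point may inhibit another without being inhibited in return. She proved a factorisation theorem, constructed a birth-and-death sampler, and noted that exact simulation is possible in principle. In her sequential soft core model, animals settle one by one and avoid the territories claimed by their predecessors. Running times and infinite volume limits are not treated in [10].

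We consider the case in which some points claim a territory and the others, called *floaters*, do not. Let $p$ be the a priori probability of being territorial. Then $p=0$ gives a Poisson process and $p=1$ the classical model. We prove that the obstacles of Section 1.1 are absent for all symmetric inhibitory $\varphi$ and all intensities if $p\le1/2$ (with finite range and bounded intensity in infinite volume). For every $p>1/2$ they are present for suitable $\varphi$.

### 1.3. Matching queues

Our tool is a queue in which a newcomer leaves together with the oldest waiting item that conflicts with it. Such first-come-first-served matching queues are known to have product form equilibria [1, 14], in some cases also when items are impatient [3, 11].

The closest work is that of Manjrekar [11]. He treats red and blue particles in space with exponential patience, derives a product form and compares it with the Widom–Rowlinson model. Proposition 1 below is a variant of these product forms, proved in the version that we need. Lemma 2 is related to the sub-additivity of matching queues in [14]. Masanet and Moyal [12] simulate matching queues exactly by other methods.

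The contribution of this paper is the threshold, together with the use of the queue to prove its positive half.

## 2. Definitions and notation

Let $S$ be a standard Borel space of (possibly marked) locations, with a finite diffuse intensity measure $\mu$, and put $m=\max\{2,\mu(S)\}$. Let $p:S\to[0,1]$ and $\varphi:S\times S\to[0,1]$ be measurable. **Throughout, $\varphi$ is symmetric.**

The reference sequence has a Poisson length of mean $\mu(S)$ and independent entries. An entry has a location $x$ with law $\mu/\mu(S)$. It is territorial with probability $p(x)$ and a floater otherwise.

**Definition 1.** The *sequential inhibition process* with parameters $(\mu,p,\varphi)$ has density

$$f(y_1,\dots,y_n)=\frac1Z\prod_{j<i:\ y_j\text{ territorial}}\varphi(x_i,x_j)\tag{1}$$

with respect to the reference sequence, where $x_i$ is the location of $y_i$.

This is a pairwise interaction Markov sequential process in the sense of [10]. Its birth-and-death sampler [10, Section 4.1] deletes each entry at rate one and inserts entries at the rates dictated by detailed balance. The Dirichlet form is

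$$\mathcal E(g)=\mathbb E\sum_i\big(g(\vec y)-g(\vec y_{(-i)})\big)^2,$$

where $\vec y_{(-i)}$ lacks the $i$th entry. The *spectral gap* is the infimum of $\mathcal E(g)/\operatorname{Var}g$ over non-constant square integrable $g$.

**Example 1 (Sequential soft core).** Take $\varphi(x,x')=\gamma^{\mathbf 1\{\|x-x'\|\le R\}}$ with $0\le\gamma<1$. This is Example 2 of [10] with territorial radii $R$ and $0$.

**Example 2 (Sequential Widom–Rowlinson model).** Points in $\mathbb R^d$ carry one of two colours, each of intensity $z$. Set $\varphi=0$ for points of different colour at distance at most $1$, and $\varphi=1$ otherwise.

**Example 3 (Graph models).** Divide $S$ into cells of integer mass $z$, one for each vertex of a finite graph. Set $\varphi=0$ for points in adjacent cells and $\varphi=1$ otherwise.

It is convenient to encode the order by *ages* in $(0,1)$. For finite sets $A,B\subset S\times(0,1)$ of territorial points and floaters, put

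$$\kappa(v,s\mid A)=\prod_{(x,a)\in A:\ a>s}\varphi(v,x),\qquad W(A,B)=\Phi(A)\prod_{(v,s)\in B}\kappa(v,s\mid A),$$

where $\Phi(A)$ is the product of $\varphi$ over the unordered pairs in $A$.

Let $\alpha,\beta$ be finite measures, absolutely continuous with respect to $\mu(dx)\,da$. Write $P_{\alpha,\beta}$ for the law of independent Poisson processes $A,B$ with these intensities, reweighted by $W$. Unless stated otherwise,

$$\alpha(dx,da)=p(x)\mu(dx)\,da,\qquad\beta(dx,da)=(1-p(x))\mu(dx)\,da.$$

Listing the points from oldest to youngest then gives a sequence with density (1).

Given $A$, the set $B$ is Poisson with intensity $\kappa(\cdot\mid A)\beta$. The density of $A$ with respect to the Poisson process of intensity $\alpha$ is proportional to

$$\Phi(A)e^{-H(A)},\qquad H(A)=\int\big(1-\kappa(\cdot\mid A)\big)\,d\beta.\tag{2}$$

Both $W$ and (2) decrease when points are added. Hence the Mecke formula [9, Chapter 4] gives, for measurable $\psi,\rho\ge0$,

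$$\mathbb E\sum_{w\in A}\psi(A-w,B)\le m\,\mathbb E\psi(A,B),\tag{3}$$

$$\mathbb E\sum_{D\subseteq A}\psi(A\setminus D)\prod_{w\in D}\rho(w)\le e^{\int\rho\,d\alpha}\,\mathbb E\psi(A).\tag{4}$$

**Lemma 1.** *Let $\alpha'\ge\alpha$ and $\beta'\ge\beta$, and let $\sigma$ be the total mass of the two differences. Under $P_{\alpha',\beta'}$, call the points that stem from these differences surplus. With probability at least $e^{-\sigma}$ there is no surplus, and given this event the law is $P_{\alpha,\beta}$. The unconditional law of the non-surplus points lies between $e^{-\sigma}P_{\alpha,\beta}$ and $e^{\sigma}P_{\alpha,\beta}$.*

*Proof.* Before reweighting, the surplus is an independent Poisson process, which is empty with probability $e^{-\sigma}$. Averaging the weight over it gives a value between $e^{-\sigma}W$ and $W$. So the normalising constants satisfy $e^{-\sigma}Z\le Z'\le Z$, and the probability of no surplus is $e^{-\sigma}Z/Z'$. All claims follow. □

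For infinite volume, let $S=\mathbb R^d\times M$ for a mark space $M$, measure distances in $\mathbb R^d$, and allow $\mu$ to be infinite. We then assume that for some $R,\Delta\in(0,\infty)$,

$$\varphi=1\text{ at distances above }R,\qquad\mu(D\times M)\le\Delta\text{ for every closed ball }D\text{ of radius }R.\tag{5}$$

For bounded $\Lambda\subset S$ and a locally finite configuration $\xi=(A_\xi,B_\xi)$ outside $\Lambda$, collect the factors of $W$ that involve points in $\Lambda$. This gives the law $P_\Lambda^\xi=P_{\alpha^\xi,\beta^\xi}$, where on $\Lambda\times(0,1)$

$$\frac{d\alpha^\xi}{d\alpha}(x,a)=\kappa(x,0\mid A_\xi)\,w_\xi(x,a),\qquad\frac{d\beta^\xi}{d\beta}(v,s)=\kappa(v,s\mid A_\xi),\tag{6}$$

and $w_\xi(x,a)=\prod_{(v,s)\in B_\xi:\,s\le a}\varphi(v,x)$. A *Gibbs state* is a law on locally finite configurations that has the $P_\Lambda^\xi$ as its conditional distributions.

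## 3. The threshold

An *operation* is a draw from $\mu/\mu(S)$ or from the uniform law, an evaluation of $p$ or $\varphi$, or an elementary step with real numbers.

**Theorem 1.** *Let $\varphi$ be symmetric with values in $[0,1]$, and let $p(x)\le1/2$ for all $x$.*

*(a) For finite $\mu$, an exact sample from (1) can be generated in $O(m^3\log m)$ expected operations. The implied constant is absolute.*

*(b) For finite $\mu$, the birth-and-death sampler has spectral gap at least $c\,m^{-10}$, where $c>0$ is absolute.*

*(c) Under (5) there is exactly one Gibbs state. Moreover, let $F$ be the part of $\Lambda$ within distance $R$ of the points in which $\xi$ and $\xi'$ differ, and let $V\subseteq\Lambda\setminus F$. The total variation distance between the restrictions of $P^\xi_\Lambda$ and $P^{\xi'}_\Lambda$ to $V$ is at most*

$$C\mu(F)\exp\big(-c\operatorname{dist}(V,F)/R\big),$$

*where $c,C>0$ depend on $\Delta$ only.*

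The value $1/2$ cannot be raised in any of the three parts.

**Theorem 2.** *Let $p\in(1/2,1]$ be constant.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm samples all graph models to within total variation distance $1/4$ in time polynomial in $m$.*

*(b) For Example 2 in a window of diameter at most $1$, with $\mu(S)=m$, the spectral gap is at most $m/(e^{(p-1/2)m}-1)$.*

*(c) For $d\ge2$ and all sufficiently large $z$, Example 2 has at least two Gibbs states.*

Theorem 1 also makes the likelihood computable.

**Corollary.** *Under the assumptions of Theorem 1(a), $O(m^2/\varepsilon^2)$ exact samples suffice to estimate $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, for $0<\varepsilon<1$.*

*Proof.* Let $n=\lceil m\rceil$, and let $Z_k$ belong to the intensity $k\mu/n$, so that $Z_0=1$. In a sample at level $k$, label each point surplus with probability $1/k$. By Lemma 1 and its proof, no point is labelled with probability $e^{-\mu(S)/n}Z_{k-1}/Z_k\ge e^{-1}$. Estimate each of these $n$ probabilities from $O(n/\varepsilon^2)$ samples, multiply, and apply Chebyshev's inequality. □

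**Example 4 (One-way competition).** Let $S=S_1\cup S_2$ consist of two species, with $\varphi=1$ within each species. Take $p=1/2$ on $S_1$ and $p=0$ on $S_2$. The floaters in $S_1$ interact with nothing and may be discarded. In what remains, every point of species 1 inhibits the later points of species 2. Theorem 1 thus covers this model for an arbitrary interaction with values in $[0,1]$ and any ratio of the two intensities.

## 4. Dynamic representation

Let $\nu$ be a finite measure on triples $(x,\ell,r)\in S\times[0,1]^2$ with $\ell r=0$, whose location marginal is at most $\mu$. We call $\ell$ the *patience* and $r$ the *threshold*. Items arrive according to a Poisson process of intensity $dt\,d\nu$. Two items at $x$ and $x'$ *conflict* with probability $1-\varphi(x,x')$, independently for all pairs.

A newcomer *can take* a waiting item if the two conflict and the age of that item exceeds the newcomer's threshold. If it can take some item, it takes the oldest one and both leave. Otherwise it waits until it is taken or its age reaches $\ell$, at which time it *expires*. In particular, items with $\ell=0$ never wait. The state of the queue is the set of triples $(x,\ell,a)$ of waiting items, where $a$ is the age.

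### 4.1. The equilibrium

Put

$$\alpha_\nu(dx,da)=\nu(dx,\ell>a)\,da,\qquad\beta_\nu(dv,ds)=\nu(dv,r<s)\,ds.$$

Let $\pi$ be the Poisson law of intensity $\mathbf 1\{0<a<\ell\}\nu(dx,d\ell)\,da$, reweighted by (2) with $\beta=\beta_\nu$. Under $\pi$, the locations and ages are distributed as $A$ under $P_{\alpha_\nu,\beta_\nu}$.

**Proposition 1.** *The law $\pi$ is stationary for the queue.*

*Proof.* If the other waiting items form the set $A$, an item at $x$ of age $s$ is taken at rate

$$\lambda(s)=\int\mathbf 1\{r<s\}\,(1-\varphi(v,x))\,\kappa(v,s\mid A)\,\nu(dv,dr).$$

By (2), adding $(x,\ell,a)$ to $A$ multiplies the density of $\pi$ by

$$\kappa(x,0\mid A)\exp\Big(-\int_0^a\lambda(s)\,ds\Big).\tag{7}$$

Let $\theta_t$ add $t$ to all ages and remove the expired items. Let $Q$ be the bounded jump generator that describes the arrivals. Consider test functions $g(A)=\prod_{w\in A}u(w)$, where $u(x,\ell,a)\in[0,1]$ is measurable, is continuously differentiable in $a\ge 0$ with uniformly bounded derivative, and equals $1$ for $a\ge\ell$. This class determines finite signed measures, and it is closed under composition with $\theta_t$. Write $\partial g$ for the derivative of $g\circ\theta_t$ at $t=0$.

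Put $G(a)=g(A+(x,\ell,a))-g(A)$, so that $G(\ell)=0$. A newcomer with $\ell>0$ has threshold zero, and hence joins the queue with probability $\kappa(x,0\mid A)$. Applying the Mecke formula and (7) to the ageing and removal terms, we obtain

$$\pi(\partial g+Qg)=\mathbb E_\pi\int_{\ell>0}\kappa(x,0\mid A)\Big[G(0)+\int_0^\ell\big(G'(a)-\lambda(a)G(a)\big)e^{-\int_0^a\lambda}\,da\Big]d\nu.$$

The inner integral equals $-G(0)$, so the whole expression vanishes. Replace $g$ by $g\circ\theta_s$ and integrate over $s$ to find

$$\pi=\pi\theta_t+\int_0^t\pi Q\theta_s\,ds.$$

Now let $X_s$ be the queue started from $\pi$, and $\pi_s$ its law. Since $s\mapsto\theta_{t-s}X_s$ changes only at arrivals, $\pi_t=\pi\theta_t+\int_0^t\pi_{t-s}Q\theta_s\,ds$. Gronwall's inequality in total variation norm yields $\pi_t=\pi$. □

### 4.2. Upper and lower processes

We enclose the queue between sets of items $L\subseteq U$, using the cross-over device of [7, 8]. Items expire from both sets as they do from the queue. When an item $v$ arrives, let $u$ and $l$ be the oldest items that it can take in $U$ and in $L$, if there are any. Then:

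- remove $u$ from $U$ and $l$ from $L$;
- if $v$ has positive patience, add it to $U$ when $l$ does not exist, and to $L$ when $u$ does not exist.

The items of $U\setminus L$ are called *undecided*. The next lemma shows that their number never grows.

**Lemma 2.** *If the queue $X$ satisfies $L\subseteq X\subseteq U$ at some time, it does so ever after. The set of undecided items changes in two ways only. An undecided item may expire. Or a newcomer $v$ removes an undecided item that conflicts with it, and at most one item becomes undecided instead; this item is $v$ or conflicts with $v$.*

*Proof.* Consider the arrival of $v$. If $u\in X$, then $v$ takes $u$ in $X$. If the item that $v$ takes in $X$ belongs to $L$, then it is $l$. If $v$ joins $L$ it joins $X$, and if it joins $X$ it joins $U$. So the inclusions persist.

If $u$ does not exist, or if $u\in L$ and hence $u=l$, both sets change in the same way. Otherwise the undecided item $u$ is removed. It is replaced by $l$ if that exists, and by $v$ or nothing if not. □

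## 5. At and below one half

In this section $p\le1/2$.

### 5.1. Exact simulation

The idea is to add a little impatience. It destroys undecided items, and its effect on the equilibrium is small enough to be undone by rejection.

*Proof of Theorem 1(a).* Put $\delta=\log(1+1/m)\ge1/(2m)$. Let all thresholds be zero. Items arrive with location intensity $e^\delta p\,\mu$ and patience $\min\{1,E\}$, where $E$ is exponential with rate $\delta$. Further items, of patience zero, bring the total location intensity up to $\max\{1-p,e^\delta p\}\mu\le\mu$. Then

$$\alpha_\nu=e^{\delta(1-a)}\alpha\ge\alpha,\qquad\beta_\nu\ge\beta.$$

Because $p\le1-p$, the surplus has mass

$$\sigma\le2(e^\delta-1)\int p\,d\mu\le1.\tag{8}$$

The items of patience exactly $1$ account for the part $\alpha$ of $\alpha_\nu$. Thus the waiting items with $\ell<1$ are the territorial surplus.

Start at time $-T$ with $L=\emptyset$ and with $U$ the set of unexpired arrivals from $(-T-1,-T]$. These sets enclose every queue started before time $-T-1$, and $\mathbb E|U|\le m$. Until an item expires, the updates use only that its patience is positive. By lack of memory, each undecided item therefore expires at rate at least $\delta$. Lemma 2 gives

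$$\mathbb P(U\ne L\text{ at time }0)\le\mathbb E|U\setminus L|\le me^{-\delta T}.\tag{9}$$

As in [16], try $T=1,2,4,\dots$, reusing the arrivals and conflicts, until $U=L$ at time $0$. A queue started from $\pi$ at time $-T'$ ends in this common value with probability tending to one as $T'\to\infty$. Hence the common value has law $\pi$.

Given its locations and ages $A$, add a Poisson process $B$ of intensity $\kappa(\cdot\mid A)\beta_\nu$. Label each point of $B$ surplus with probability $1-d\beta/d\beta_\nu$. If there is no surplus of either kind, list the points by age and stop. Otherwise start afresh. By Lemma 1 and (8), the output has density (1), and the expected number of attempts is at most $e$.

Only items that arrive less than one time unit apart are compared. So the cost of the pass from $-T$ has $L^2$ norm $O(Tm^2)$. By (9), the pass from $-2T$ is needed with probability at most $\min\{1,me^{-T/(2m)}\}$. Summing over the passes with the Cauchy–Schwarz inequality gives $O(m^3\log m)$ per attempt. Generating $B$ by thinning and sorting the points cost $O(m^2)$. □

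### 5.2. The birth-and-death sampler

We turn trajectories of the queue into paths of births and deaths, and bound their congestion in the spirit of [18]. No attempt is made to optimise the exponent.

*Proof of Theorem 1(b).* Let $P$ be the law of $A$ under $P_{\alpha,\beta}$. For $g\in L^2(P)$ put $\Gamma_g(A)=\sum_{w\in A}(g(A)-g(A-w))^2$. We first show that

$$\operatorname{Var}_Pg\le O(m^8\log^2m)\,\mathbb E_P\Gamma_g.\tag{10}$$

*Step 1: independent end points.* Run the queue of Section 5.1 from $\pi$ at time $0$. Let $X_t$ consist of the locations and ages of its items of patience $1$. By Lemma 1, the law of $X_t$ lies between $e^{-1}P$ and $eP$.

Put $T=1+\lceil2m\log(4m)\rceil$ and $N=\lceil6m\rceil$. Let $\Omega$ be the event that the upper and lower processes started at time $1$ agree at time $T$, and that each interval $(k,k+1]$, $0\le k<T$, contains at most $N$ arrivals. By (9) and a Poisson tail bound, $\mathbb P(\Omega)\ge1-\frac14-Te^{-4m}\ge\frac12$.

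Both $\Omega$ and the value of $X_T$ on $\Omega$ are determined by the arrivals after time $0$ and their mutual conflicts. They are therefore independent of $X_0$. With $b=\mathbb E[g(X_T)\mid\Omega]$, Jensen's inequality gives

$$\mathbb E_P\big[(g-b)^2;|A|\le N\big]\le2e\,\mathbb E\big[(g(X_0)-g(X_T))^2;\ \Omega,\ |X_0|\le N\big].\tag{11}$$

On the event on the right, $|X_t|\le2N$ for all $t\le T$.

*Step 2: paths.* Let $\tau=1/\lceil m^2\rceil$. For $t=0,\tau,\dots,T-\tau$, let $Y\subseteq X_t$ be the items that still wait at time $t+\tau$. Go from $X_t$ to $X_{t+\tau}$ in three stages, one item at a time:

1. Delete the items of $X_t\setminus Y$.
2. Delete each item of $Y$ and reinsert it with its age increased by $\tau$, following a fixed Borel order of the locations.
3. Insert the items of $X_{t+\tau}$ of age below $\tau$.

On the event in (11), this takes at most $4N$ moves. The squared increment of $g$ in a move is at most $\Gamma_g$ evaluated at the larger of the two configurations.

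Given the state at time $t$, all items of a set $D\subseteq X_t$ leave by time $t+\tau$ with probability at most $\prod_{w\in D}\rho(w)$, where $\rho(x,a)=m\tau+\mathbf 1\{a\ge1-\tau\}$. Indeed, those that cannot expire must be taken by distinct newcomers. Since $\int\rho\,d\alpha\le1$, inequality (4) shows that the squared increments in stage 1 have expected sum at most $e^2\mathbb E_P\Gamma_g$. It also shows that the law of $Y$ is at most $e^2P$. Stage 3 obeys the same bound as stage 1, by (4) applied to $X_{t+\tau}$ with $\rho=\mathbf 1\{a<\tau\}$.

For stage 2, let $Y_j$ be $Y$ with its first $j$ items aged. On configurations with at least $j$ points and all ages below $1-\tau$, the map $Y\mapsto Y_j$ is injective and preserves the Poisson measure. It leaves $\Phi$ unchanged and increases $H$ by at most $m\tau\le1$. Hence $\mathbb E[\Gamma_g(Y_j);|Y|\ge j]\le e^3\mathbb E_P\Gamma_g$.

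On the event in (11), each time step thus contributes $O(N)\,\mathbb E_P\Gamma_g$ to the expected sum of squared increments. The whole path has at most $4NT/\tau$ moves. By the Cauchy–Schwarz inequality, (11) is at most $O(N^2T^2\tau^{-2})\,\mathbb E_P\Gamma_g$.

*Step 3: large configurations.* Put $u_n=\mathbb E_P[(g-b)^2;|A|=n]$. Compare $g(A)$ with each $g(A-w)$ and use (3) to get

$$nu_n\le2\,\mathbb E_P[\Gamma_g;|A|=n]+2mu_{n-1}.$$

Since $N\ge4m$, dividing by $n$ and summing gives $\sum_{n>N}u_n\le2\,\mathbb E_P\Gamma_g+u_N$. Together with Step 2 this proves (10).

*Step 4: floaters.* Let $g$ now be a square integrable function of $(A,B)$, and define $\mathcal E(g)$ by summing over the deletions of all points. Functions of the sequence are a special case. Put $\bar g(A)=\mathbb E[g\mid A]$. The Poincaré inequality for Poisson processes [9, Theorem 18.7], applied to $B$ given $A$, yields $\mathbb E(g-\bar g)^2\le\mathcal E(g)$. Next,

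$$\bar g(A)-\bar g(A-w)=\mathbb E[g(A,B)-g(A-w,B)\mid A]+\mathbb E[g(A-w,B)-\bar g(A-w)\mid A].$$

By Jensen's inequality and (3),

$$\mathbb E_P\Gamma_{\bar g}\le2\mathcal E(g)+2m\,\mathbb E(g-\bar g)^2\le(2+2m)\mathcal E(g).$$

Hence (10) gives $\operatorname{Var}g=\mathbb E(g-\bar g)^2+\operatorname{Var}\bar g\le O(m^9\log^2m)\,\mathcal E(g)$. □

### 5.3. Infinite volume

*Proof of Theorem 1(c).* A boundary condition can be absorbed into the patience and the thresholds. Let $\nu^\xi$ have location intensity $(1-p)\mu$ on $\Lambda$. For an item at $x$, let

$$\mathbb P(r\le s)=\kappa(x,s\mid A_\xi),\qquad\mathbb P(\ell>a\mid r=0)=\frac{p(x)}{1-p(x)}\,w_\xi(x,a)$$

for $0\le s\le1$ and $0\le a<1$, and set $\ell=0$ if $r>0$. These are proper distributions because $\kappa$ increases to $1$ in $s$, $w_\xi$ decreases in $a$, and $p\le1/2$. By (6) and Proposition 1, the queue in equilibrium yields the territorial points of $P_\Lambda^\xi$. The measures $\nu^\xi$ and $\nu^{\xi'}$ agree off $F$, so $|\nu^\xi-\nu^{\xi'}|$ has mass at most $2\mu(F)$.

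Consider a queue driven by any convex combination of these two measures, and put $q=1-e^{-\Delta}$. With conditional probability at least $1-q$, nothing arrives within distance $R$ of a given undecided item during the next time unit. In that case it expires without a successor.

This has two consequences. First, the expected number of undecided items shrinks by a factor $q$ per time unit. So a queue started empty converges to equilibrium in total variation. Secondly, suppose there is just one undecided item, and let $K$ count the later arrivals within distance $R$ of the currently undecided item. Then $\mathbb P(K\ge k)\le q^k$. By Lemma 2, undecided items exist for at most $K+1$ time units and stay within distance $2RK$ of the first one.

Start the queue empty at time $-T$, and add one extra arrival in $F$ at time $-t$. The queues with and without it then differ in at most one item, which lies within distance $R$ of $F$. Take the larger as $U$ and the smaller as $L$. At time $0$ the queues can differ within distance $R$ of $V$ only if $K+1\ge t$ and $2R(K+1)\ge\operatorname{dist}(V,F)$. This has probability at most

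$$q^{\,t/2+\operatorname{dist}(V,F)/(4R)-1}.\tag{12}$$

We use the perturbation formula [9, Theorem 19.1]. If $\Pi$ is Poisson with finite intensity $(1-s)\zeta_0+s\zeta_1$ and $\psi$ is bounded, then

$$\frac d{ds}\mathbb E\psi(\Pi)=\int\mathbb E[\psi(\Pi+w)-\psi(\Pi)]\,(\zeta_1-\zeta_0)(dw).$$

Let $\Pi$ be the arrivals in $(-T,0]$. Let $\psi(\Pi)$ be the conditional probability of an event concerning the items that wait within distance $R$ of $V$ at time $0$. Integrate (12) against $dt\,d|\nu^\xi-\nu^{\xi'}|$ and let $T\to\infty$. This proves the stated bound for the territorial points within distance $R$ of $V$. Given those points, the floaters in $V$ have the same law under both boundary conditions.

Finally, let $\Lambda$ run through large balls. By (5), $\mu(F)$ grows at most polynomially, so the bound tends to zero uniformly in $\xi$ and $\xi'$. On $\Lambda$, every Gibbs state and every $P^\emptyset_{\Lambda'}$ with $\Lambda'\supseteq\Lambda$ is a mixture of the $P_\Lambda^\xi$. Hence $P^\emptyset_\Lambda$ converges locally in total variation. The limit is a Gibbs state because the range is finite, and there is no other. □

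## 6. Above one half

In this section $p>1/2$ is constant, and $\eta=2p-1$.

### 6.1. Hardness

*Proof of Theorem 2(a).* Fix an integer $k\ge p/\eta$. Given a graph, subdivide each edge by $2k$ new vertices. This raises the independence number by $k$ times the number of edges [15]. Let the new graph have $n$ vertices. For an independent set $J$ with set of neighbours $\partial J$, put

$$\gamma(J)=p|J|-(1-p)|\partial J|.$$

If $J$ is not maximal under inclusion, it can be enlarged so that $\gamma$ grows by at least $\eta$. To see this, consider the non-empty graph left after removing $J\cup\partial J$. If it has a vertex of degree at most one, add that vertex. Otherwise it contains all $2k$ new vertices of some edge. Add every second one of these, which gains at least $pk-(1-p)(k+1)\ge\eta$.

For maximal $J$ we have $\gamma(J)=|J|-(1-p)n$. Therefore $\gamma$ takes its largest value $\gamma^*$ exactly on the independent sets of maximum size, and $\gamma\le\gamma^*-\eta$ on all others.

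Consider the graph model on the subdivided graph. The cells that contain territorial points form an independent set. Integrating (2) over the largest territorial age $a_i$ in each such cell, we see that this set equals $I$ with probability proportional to

$$w(I)=(pz)^{|I|}\int_{(0,1)^I}\exp\Big(z\int_0^1\gamma(\{i\in I:a_i>s\})\,ds\Big)\prod_{i\in I}da_i.$$

If $I$ is not of maximum size, neither is any of its subsets, so $w(I)\le z^ne^{z(\gamma^*-\eta)}$. If $I$ is of maximum size, restricting to $a_i>1-1/z$ gives $w(I)\ge(p/e)^ne^{z\gamma^*}$.

A sample thus fails to reveal a maximum independent set with probability at most $(2ez/p)^ne^{-\eta z}$. This is below $1/4$ for $z=Cn^2$, with $C$ depending on $p$ only, and then $m=Cn^3$. An approximate sampler as in the statement would find a maximum independent set in polynomial time with probability at least $1/2$. This would imply $\mathrm{NP}=\mathrm{RP}$. □

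### 6.2. A bottleneck

*Proof of Theorem 2(b).* All territorial points have the same colour. Let $g=\pm1$ according to this colour, with $g=0$ if $A=\emptyset$, and put $\pi_0=\mathbb P(A=\emptyset)$. Then $\operatorname{Var}g=1-\pi_0$, and by (3), $\mathcal E(g)=\mathbb P(|A|=1)\le m\pi_0$.

We have $W=1$ if $A=\emptyset$, and also if the second colour is absent. These events have reference probabilities $e^{-pm}$ and $e^{-m/2}$. Hence $\pi_0\le e^{-(p-1/2)m}$, and the bound follows. □

### 6.3. A phase transition

We use the random cluster representation of [4, 5], together with a change of ages that makes empty regions unlikely.

*Proof of Theorem 2(c).* Tile $\mathbb R^d$ by cubic cells of diameter $1/2$ and volume $v$. Call a cell *vacant* if it contains no territorial point. Let $\Lambda$ be a box made of cells. We claim that for every set $\mathcal C$ of cells in $\Lambda$,

$$P_\Lambda^\emptyset(\text{all cells of }\mathcal C\text{ are vacant})\le\big(Ce^{-\eta vz/4}\big)^{|\mathcal C|},\tag{13}$$

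where $C$ depends on $p$ and $d$ only.

*Step 1: forgetting the colours.* Let $\omega$ be the set of locations and ages of the territorial points. For $x\in\Lambda$, let $h(x)$ be the largest age in $\omega$ within distance $1$ of $x$, or $0$ if there is none. Define $h_1,h_2$ likewise for the two colours. Then

$$H=(1-p)z\int_\Lambda(h_1+h_2)=(1-p)z\int_\Lambda\big(h+\min\{h_1,h_2\}\big).$$

Take an auxiliary Poisson process $\Pi$ of intensity $(1-p)z$ on $\Lambda\times(0,1)$. Link two points of $\omega$ if they are within distance $1$ of each other, or if some point of $\Pi$ is within distance $1$ of both and younger than both. Let $k(\omega)$ be the number of components.

For a given colouring, $\exp(-(1-p)z\int\min\{h_1,h_2\})$ is the probability that $\Pi$ links no two points of different colours. Summing (2) over the colourings, we find that $\omega$ has density proportional to

$$G(\omega)=\mathbb E_\Pi\big[2^{k(\omega)}\big]\exp\Big(-(1-p)z\int_\Lambda h\Big)$$

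with respect to the Poisson process of intensity $pz$.

*Step 2: changing the ages.* Extend this Poisson process to all ages below $1$, and let $G$ ignore points of negative age. Let $1-t_i$ be the largest age in cell $i$. The $t_i$ are independent and exponential with rate $pzv$. They are also independent of the locations and the age differences within cells. Put $s_i=\min\{t_i,1\}$, so that $s_i=1$ in vacant cells.

Choose numbers $\chi_i\in[0,1/2]$ for the cells of $\Lambda$. Call two cells *close* if their distance is at most $1$, and let $\chi_i^*$ be the maximum of $\chi$ over the cells close to $i$. Let $n$ be the number of cells within distance $2$ of a cell with $\chi_i>0$.

Obtain $\omega'$ from $\omega$ by adding $\chi_is_i$ to all ages in cell $i$. The map $t_i\mapsto t_i-\chi_is_i$ is a bijection of $(0,\infty)$ with slope at least $1/2$. Hence, under the Poisson law,

$$\mathbb E\Big[G(\omega')\exp\Big(pzv\sum_i\chi_is_i\Big)\Big]\le2^n\,\mathbb EG(\omega).\tag{14}$$

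Links have length at most $2$, and all points in one cell are linked. So at most $n$ components are affected by the change, and $k(\omega')\ge k(\omega)-n$.

A point of age $a$ in cell $j$ satisfies $s_j\le\min\{1-a,1\}$. Its new age $a'$ therefore satisfies $1-a'\ge(1-\chi_j)\min\{1-a,1\}$. Consequently, for $x$ in cell $i$, the value of $h(x)$ grows by at most $\chi_i^*(1-h(x))\le\chi_i^*s_i$. Thus

$$G(\omega')\ge2^{-n}G(\omega)\exp\Big(-(1-p)zv\sum_i\chi_i^*s_i\Big).$$

Together with (14) this gives

$$\int\exp\Big(zv\sum_i\big(p\chi_i-(1-p)\chi_i^*\big)s_i\Big)\,dP_\Lambda^\emptyset\le4^n.\tag{15}$$

*Step 3: the choice of $\chi$.* Put $\vartheta=(1-p)/p<1$, with $0^0=1$. Let $j(i)$ be the distance from $i$ to $\mathcal C$ in the graph of close cells. Set $\chi_i=\vartheta^{j(i)}/2$ if $j(i)\le J$, and $\chi_i=0$ otherwise.

The coefficient $p\chi_i-(1-p)\chi_i^*$ equals $\eta/2$ on $\mathcal C$. Elsewhere it is non-negative, except where $j(i)=J+1$, and there it is at least $-\vartheta^J/2$. The number of these exceptional cells is at most $C_d(J+1)^d|\mathcal C|$.

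Fix $J$ with $C_d(J+1)^d\vartheta^J\le\eta/2$. If all cells of $\mathcal C$ are vacant, the exponent in (15) is then at least $\eta vz|\mathcal C|/4$. Also, $n/|\mathcal C|$ is bounded in terms of $p$ and $d$. Markov's inequality proves (13).

*Step 4: percolation.* Since $W$ decreases when points are added, the restrictions of the $P_\Lambda^\emptyset$ to a bounded set have uniformly bounded densities with respect to the Poisson law. Along a subsequence of boxes they therefore converge on all local events. The limit is a Gibbs state, is symmetric in the colours, and satisfies (13).

Identify a two-dimensional layer of cells with $\mathbb Z^2$, and take $z$ so large that $Ce^{-\eta vz/4}<1/8$. Consider paths of vacant cells, allowing diagonal steps. By (13) and path counting, almost surely none is infinite and only finitely many are circuits around the origin. By planar duality, the non-vacant cells of the layer form exactly one infinite nearest neighbour cluster.

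Points in neighbouring cells are within distance $1$, so all territorial points of this cluster have the same colour. That colour is measurable with respect to the tail $\sigma$-algebra, and by symmetry each value has probability $1/2$. Conditioning on the two values gives two distinct Gibbs states. □
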